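# A Dimension-Robust Universal Approximation Theorem for Deep Q-Learning via Reordering of Brownian Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi (2025) showed, under a hypothesis on a class of neural operators, that residual networks emulating Bellman updates approximate the optimal Q-function of a controlled diffusion. That theorem gives no size bound, and its fixed grids suffer from the curse of dimensionality. We prove a quantitative theorem without that hypothesis, for a residual network whose grid moves with the input. The error is uniform in time, state and action, and the grid size is nearly linear in the state dimension. The diffusion may be controlled and degenerate. The holding time $\delta$ is arbitrary, including the fully nonlinear Hamilton–Jacobi–Bellman limit $\delta=0$. For $K$ actions and accuracy $\epsilon$, the grid size is exponential in $\min\{1/\delta,K/\epsilon^2\}$, up to a logarithmic factor in the exponent. We prove a matching lower bound for every method that samples the reward. For two actions, the exponent $2$ is optimal even among general ReLU networks, under the non-uniform exponential time hypothesis. The main tool is a coupling showing that holding actions for time $\delta$ costs $O(\sqrt{K\delta})$ in every dimension, where the best known order was $\delta^{1/4}$.

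## 1 Introduction

Deep Q-Networks (DQNs, see [16]) are used because they remain effective when the state has many coordinates. An approximation theorem for them should therefore say how the size of the network depends on the dimension. Qi [18] proposed a residual architecture in which each block performs one Bellman update on a grid, and gave a Universal Approximation Theorem (UAT) for it. The theorem is qualitative and assumes Lipschitz control of the outputs of neural operators. It leaves rates and the curse of dimensionality open. The sequel [19] obtains resource bounds under uniform ellipticity, which deteriorate as the holding time $\delta$ tends to zero.

Bounds polynomial in the dimension are known for linear and semilinear equations [8, 9], and for certain problems with control in the drift [7, 20]. Polynomial tractability has recently been established for semilinear heat equations with gradient-dependent nonlinearities [2]. For Q-functions, the closest result is due to Jentzen, Kleinberg and Kruse [12]. They obtain polynomial bounds in $L^2$ for infinite-horizon discrete-time problems, with a fixed finite action set and a fixed discount factor. These results do not cover feedback control of the diffusion coefficient as $\delta\to0$. In that regime the number of decisions diverges, the discount per step tends to one, and the limit equation is fully nonlinear.

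The central question is how many decisions are needed for a given accuracy. Krylov [14] proved that holding actions for time $\delta$ loses $O(\delta^{1/6})$. Jakobsen, Picarelli and Reisinger [11] improved this to $O(\delta^{1/4})$. Both allow general action sets, and both mollify in the state variable, which introduces the dimension. We use a coupling instead. Our contributions are:

1. For $K$ actions, the loss from holding is at most $C\sqrt{K\delta}$, with $C$ independent of all dimensions (Lemma 3.1). The order $1/2$ is optimal among dimension-free bounds.
2. We prove a UAT in the supremum norm for every compact action set and every $\delta\in[0,T]$ (Theorem 4.4). The depth is independent of the state dimension and the grid size is nearly linear in it. If the data are approximable by ReLU networks, the whole construction is a ReLU network (Corollary 4.5).
3. We prove a lower bound that matches the exponent of the grid size up to a logarithm, simultaneously in the accuracy, the holding time and the size of the action set (Theorem 5.1).
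4. We show that bounds polynomial in both the dimension and the inverse accuracy do not extend to the fully nonlinear case unless $\mathrm{NP}\subset\mathrm{P/poly}$ (Theorem 5.2).

Several ingredients are borrowed. Our grids are the random trees of Broadie and Glasserman [3] and of Kearns, Mansour and Ng [13]. The latter also prove a lower bound for discrete problems by hiding a reward; see [1] for recent work in discrete time. Freezing Monte Carlo samples into weights follows [8]. Giving each action its own source of noise is standard for bandits [15]. Complexity-theoretic obstacles to representing value functions of discrete problems appear in [5]. To our knowledge, the coupling estimate, the resulting UAT and the lower bounds for Lipschitz diffusions are new.

Section 2 describes the control problem and the architecture. Section 3 reduces the problem to finitely many decisions. Section 4 states the UAT, Section 5 treats rates and their optimality, and Section 6 concludes. Appendices A to E contain the proofs.

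## 2 Preliminaries

### 2.1 Continuous-Time Markov Decision Process

Fix a horizon $T>0$, a discount rate $\lambda\ge0$ and a $d$-dimensional Brownian motion $W$. Let $\mathcal S\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^m$ be nonempty compact subsets of the centred balls of radius $D\ge1$. Put $\mathcal X=[0,T]\times\mathcal S\times\mathcal A$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

A control started at time $t$ is an $\mathcal A$-valued process $\alpha$, progressively measurable for the augmented filtration of $(W_u-W_t)_{u\ge t}$. Its state and payoff are

$$dX_u=h(u,X_u,\alpha_u)\,du+\sigma(u,X_u,\alpha_u)\,dW_u,\qquad X_t=s,\tag{2.1}$$

$$J(t,s;\alpha)=\mathbb E\Big[\int_t^Te^{-\lambda(u-t)}r(u,X_u,\alpha_u)\,du+G(t,X_T)\Big],\qquad G(t,y)=e^{-\lambda(T-t)}g(y).$$

**Assumption 2.1 (Coefficients and Rewards).** For some $\Lambda\ge1$, the functions $h,\sigma,r$ on $[0,T]\times\mathbb R^n\times\mathcal A$ and $g$ on $\mathbb R^n$ are bounded by $\Lambda$. They are $\Lambda$-Lipschitz for the metric $|t-t'|+\|s-s'\|+\|a-a'\|$.

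Throughout, $C$ denotes constants that depend **only on $\Lambda$, $T$ and $\lambda$**.

**Remark 2.2 (On Assumption 2.1).** In [18] the same conditions are imposed on $\mathcal X$, and trajectories stay in $\mathcal S$. That case is included: Kirszbraun's theorem and a radial projection extend the data, at the cost of a factor $\sqrt3$ in $\Lambda$. Statements about the dimension refer to families with $\Lambda$ fixed. This is a real normalisation, since the identity matrix has norm $\sqrt n$.

For $\delta>0$, call a control *$\delta$-held* if it is constant on each interval $[t+j\delta,t+(j+1)\delta)$. Let $Q_\delta(t,s,a)$ be the supremum of $J(t,s;\alpha)$ over $\delta$-held controls with first action $a$. By backward induction, this is the solution $Q^*$ of the Bellman equation in [18]. We also put

$$Q_0(t,s,a)=V(t,s)=\sup_\alpha J(t,s;\alpha).$$

This is the viscosity solution [6] of the Hamilton–Jacobi–Bellman (HJB) equation

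$$\partial_tV+\sup_{a\in\mathcal A}\Big\{h\cdot\nabla V+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2V)+r\Big\}=\lambda V,\qquad V(T,\cdot)=g.$$

Finally, $K(\eta)$ denotes the smallest cardinality of an $\eta$-net contained in $\mathcal A$.

### 2.2 Estimates for the Forward Equation

Extend the data past $T$ by freezing time at $T$. For stopping times $t\le\tau\le\tau'\le T+1$ and controls $\alpha,\alpha'$,

$$\mathbb E\sup_{\tau\le u\le\tau'}\|X_u-X_\tau\|^2\le C\,\mathbb E[\tau'-\tau],\tag{2.2}$$

$$|J(t,s;\alpha)-J(t,s;\alpha')|^2\le C\,\mathbb E\int_t^T\min\{1,\|\alpha_u-\alpha'_u\|^2\}\,du.\tag{2.3}$$

These follow from the Itô isometry together with Doob's and Gronwall's inequalities, respectively. No dimension enters, because the isometry is an identity in the Frobenius norm.

### 2.3 Deep Q-Network Architecture (Moving-Grid ResNet)

Fix $\eta\in(0,1/2]$ and $\delta\in[0,T]$. Let $\mathcal A_0\subset\mathcal A$ be an $\eta$-net with $K=K(\eta)$ points, and set

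$$\rho=\max\{\delta,\eta^2/K\},\qquad N=\lceil T/\rho\rceil,\qquad \nu=\lceil\rho/\eta^2\rceil,\qquad\kappa=\rho/\nu.\tag{2.4}$$

There are $N$ decision periods, each with $\nu$ Euler steps of length $\kappa\in[\eta^2/(2K),\eta^2]$.

The network uses a *model* $(\hat h,\hat\sigma,\hat r,\hat G)$, which may be the data themselves. For $f\in\{h,\sigma,r\}$, obtain $\bar f(u,\cdot,\cdot)$ by clipping each entry of $\hat f(u\wedge T,\cdot,\cdot)$ to $[-2\Lambda\chi(u),2\Lambda\chi(u)]$, where $\chi(u)=\min\{1,(T-u)^+/\kappa\}$. This switches the model off continuously at the horizon.

**One period.** Fix an input $(t,s,a)\in\mathcal X$. Given $j<N$, a state $y_0$, an action $a'$ and $\zeta=(\zeta_0,\dots,\zeta_{\nu-1})\in(\mathbb R^d)^\nu$, let $u_i=t+j\rho+i\kappa$ and

$$y_{i+1}=y_i+\kappa\,\bar h(u_i,y_i,a')+\sqrt\kappa\,\bar\sigma(u_i,y_i,a')\zeta_i.$$

The resulting state and reward are

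$$\Phi_j(y_0,a',\zeta)=y_\nu,\qquad\Psi_j(y_0,a',\zeta)=\kappa\sum_{i<\nu}e^{-\lambda(u_i-t)}\bar r(u_i,y_i,a').$$

**The grid.** A tree has a branching parameter $b\ge2$ and *noise weights* $\zeta^{j,i}\in(\mathbb R^d)^\nu$, for $0\le j<N$ and $1\le i\le b$. These weights do not depend on the input. Each node $w$ carries a pair $(y_w,a_w)$, and the root, at level $0$, carries $(s,a)$. A node $w$ at level $j<N$ has children $(w,i,a')$ for $i\le b$ and $a'\in\mathcal A_0$. Such a child carries $(\Phi_j(y_w,a_w,\zeta^{j,i}),a')$.

**The residual blocks.** The hidden state is a table $q=(q_w)$. Starting from $q^{(0)}=0$, we apply the same block $L=N+1$ times:

$$q^{(l+1)}=q^{(l)}+\mathcal N(q^{(l)}).$$

At a leaf, $\mathcal N(q)_w=\hat G(t,y_w)-q_w$. At level $j<N$,

$$\mathcal N(q)_w=\frac1b\sum_{i=1}^b\Big[\Psi_j(y_w,a_w,\zeta^{j,i})+\max_{a'\in\mathcal A_0}q_{(w,i,a')}\Big]-q_w.$$

As in [18], one block is one Bellman update. Each block settles one more level, so $q^{(L)}$ is the fixed point.

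The output $\hat Q(t,s,a)$ is the average of the root values of $R$ trees, each with its own noise weights. The *grid size* $M$ is the total number of nodes.

**Remark 2.3 (Why the Grid Must Move).** With a fixed linear decoder, the outputs of the architecture in [18] lie in a fixed space of dimension at most $M$. Let $\mathcal S$ be the unit ball, and note that $Q_\delta(T,s,a)=g(s)$. Given $M+1$ points $s_i$ at mutual distance at least $4\epsilon$, some nonzero functional $f\mapsto\sum_ic_if(T,s_i,a)$ vanishes on that space. A $1$-Lipschitz $g$ with $g(s_i)=2\epsilon\operatorname{sign}c_i$ then forces an error of at least $2\epsilon$. Accuracy $\epsilon$ for all data therefore requires $M\ge(4\epsilon)^{-n}$.

## 3 Optimal Q-function via an Iterative Scheme of Dimension-Free Length

The following lemma limits the number of Bellman updates that are needed.

**Lemma 3.1 (Cost of Holding Actions).** Let Assumption 2.1 hold and let $\delta>0$. If a control $\alpha$ takes values in a $K$-element subset of $\mathcal A$, then for every $a\in\mathcal A$,

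$$Q_\delta(t,s,a)\ge J(t,s;\alpha)-C\sqrt{K\delta}.\tag{3.1}$$

Consequently, for every $\eta>0$,

$$0\le V(t,s)-Q_\delta(t,s,a)\le C\big(\eta+\sqrt{K(\eta)\delta}\big).\tag{3.2}$$

*Proof.* See Appendix A. ∎

The held controller simulates $\alpha$. Whenever the simulation needs noise for some action and has none in store, the held controller plays that action for a whole period and stores the noise it observes. The two systems thus receive the same Brownian increments, under the same actions, in different orders. A particular increment may wait in store for a long time. However, the store never holds more than $K\delta$ units of time, so the average wait is $O(K\delta)$.

**Lemma 3.2 (Reduction to $N$ Decisions).** In the notation of (2.4), let $Q^\circ(t,s,a)$ be the supremum of $J$ over $\rho$-held controls with first action $a$ and later actions in $\mathcal A_0$. Then $|Q_\delta-Q^\circ|\le C\eta$.

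*Proof.* Projecting the later actions onto $\mathcal A_0$ and using (2.3) gives $|Q_\rho-Q^\circ|\le C\eta$. This settles the case $\rho=\delta$. Otherwise $K\delta\le K\rho=\eta^2$, and (3.2) places both $Q_\delta$ and $Q_\rho$ within $C\eta$ of $V$. ∎

## 4 Universal Approximation via the Moving-Grid Construction

**Assumption 4.1 (The Model).** The functions $\hat h,\hat\sigma,\hat r,\hat G$ are bounded by $2\Lambda$ and are $\hat\Lambda$-Lipschitz for some $\hat\Lambda\ge1$. They are within $2\eta$ of $h,\sigma,r,G$ wherever $\|s\|\le D+1/\eta$.

**Remark 4.2 (On Assumption 4.1).** The data themselves qualify, with $\hat\Lambda=(1+\lambda)\Lambda$, so the assumption does not restrict the control problem. It allows the data to be replaced by networks. Only the logarithm of $\hat\Lambda$ enters the bounds.

Let $\pi_\eta$ be the law on $(\mathbb R^d)^\nu$ whose coordinates are independent standard Gaussians clipped to $[-1/\eta,1/\eta]$.

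**Lemma 4.3 (A Single Tree).** Let Assumptions 2.1 and 4.1 hold, and draw the noise weights independently from $\pi_\eta$. For a suitable $b\le(K/\eta)^C$, the root value $Z(x)$ at input $x\in\mathcal X$ satisfies:

- **(a)** $|Z(x)|\le C$ and $|\mathbb EZ(x)-Q_\delta(x)|\le C\eta$;
- **(b)** $Z$ is $L_0$-Lipschitz, for a deterministic $L_0\ge1$ with $\log L_0\le(K/\eta)^C\log(2nd\hat\Lambda)$.

*Proof.* See Appendix B. ∎

**Theorem 4.4 (Dimension-Robust UAT for DQNs).** Let Assumptions 2.1 and 4.1 hold, with $\eta\in(0,1/2]$ and $\delta\in[0,T]$. Put

$$K=K(\eta),\qquad N=\Big\lceil T\min\Big\{\frac1\delta,\frac K{\eta^2}\Big\}\Big\rceil,\qquad\Gamma=(n+m)\log(2ndD\hat\Lambda).$$

There is a moving-grid DQN with $L=N+1$ identical residual blocks and at most $d\,\Gamma(K/\eta)^C$ scalar noise weights such that

$$\sup_{\mathcal X}|\hat Q-Q_\delta|\le C\eta\qquad\text{and}\qquad M\le\Gamma\,(K/\eta)^{CN}.$$

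The constant $C$ depends only on $\Lambda,T,\lambda$. Noise weights drawn independently from $\pi_\eta$ achieve the error bound with probability at least $9/10$.

*Proof.* See Appendix C. ∎

By a *ReLU network* we mean an acyclic network of affine and ReLU units, with skip connections allowed. Its *size* is the number of units and connections, counted without any weight sharing.

**Corollary 4.5 (ReLU Networks).** Let Assumption 2.1 hold. Suppose that $\hat\Lambda$-Lipschitz ReLU networks of total size $P$ approximate $h,\sigma,r,g$ within $\eta$ for all $t$, all $a$ and all $s\in[-D-1/\eta,D+1/\eta]^n$. Then a ReLU network of size at most

$$(P+nd+m)\,\Gamma\,(K/\eta)^{CN}$$

approximates $Q_\delta$ within $C\eta$ uniformly on $\mathcal X$.

*Proof.* See Appendix C. ∎

## 5 Quantitative Approximation Rates and Curse of Dimensionality

### 5.1 Quantitative Approximation Rates

To reach accuracy $\epsilon$, take $\eta$ to be a small constant multiple of $\epsilon$. Theorem 4.4 then gives the following bounds.

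| Setting | Depth $L$ | Bound on $M/\Gamma$ |
|---|---|---|
| Fixed $\delta>0$, compact $\mathcal A$ | $O(T/\delta)$ | $(2D/\epsilon)^{O(mT/\delta)}$ |
| $K$ actions, any $\delta\ge0$ | $O(K\epsilon^{-2})$ | $\exp O(K\epsilon^{-2}\log(K/\epsilon))$ |
| $\mathcal A=[0,1]^m$, any $\delta\ge0$ | $O_m(\epsilon^{-m-2})$ | $\exp O_m(\epsilon^{-m-2}\log(1/\epsilon))$ |

The first row is the setting of [18]. For fixed $m$ and $\delta$, the size is polynomial in both $n$ and $1/\epsilon$. The other rows include the HJB equation. They remain nearly linear in $n$ but are not polynomial in $1/\epsilon$. We now show that this is unavoidable.

### 5.2 Optimality of the Rates

In this subsection $T=1$, $\Lambda=2$, $d=4$ and $h=r=0$. Constants depend only on $\lambda$.

**Theorem 5.1 (Lower Bound on the Grid Size).** There are constants $c,C_1,C_2>0$ with the following property. Let $\mathcal A$ be compact with diameter at least $1$, let $0<\epsilon\le c$ and $0\le\delta\le c$, and put

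$$N_*=\min\{1/\delta,\;K(C_1\epsilon)/\epsilon^2\}.$$

There are a dimension $n\le C_2N_*$, a coefficient $\sigma$ satisfying Assumption 2.1 and an input $x_*$ for which the following holds. Suppose a randomised adaptive algorithm accesses $g$ through at most $M$ point evaluations. Suppose that, for every $g$ satisfying Assumption 2.1, it returns $Q_\delta(x_*)$ within $\epsilon$ with probability at least $2/3$. Then

$$M\ge\tfrac13e^{cN_*}.$$

*Proof.* See Appendix D. ∎

The network of Theorem 4.4, with exact data and random weights, is such an algorithm. For finite action sets and for cubes of fixed dimension, the upper and lower bounds on $\log M$ therefore differ only by a logarithmic factor.

It also follows that, already for two actions, no dimension-free bound $V-Q_\delta\le C\delta^\beta$ holds with $\beta>1/2$. Otherwise Theorem 4.4, applied with $\delta$ of order $\epsilon^{1/\beta}$, would contradict Theorem 5.1 at $\delta=0$.

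A network whose weights depend arbitrarily on $g$ is outside the scope of Theorem 5.1. The next result covers such networks, conditionally.

**Theorem 5.2 (Lower Bound for ReLU Networks).** Let $\mathcal A=\{0,1\}$ and $\delta=0$. There is a family of problems satisfying Assumption 2.1, indexed by perfect cubes $p$, with accuracies $\epsilon_p=cp^{-1/2}$, such that:

- **(a)** the hypothesis of Corollary 4.5 holds with $n,D,P,\hat\Lambda$ polynomial in $p$ and $1/\eta$;
- **(b)** if ReLU networks of size $P_p$, with weights and biases of modulus at most $2^{P_p}$, approximate $Q_0$ within $\epsilon_p$ on $\mathcal X$, then 3-SAT with $\mu$ clauses has Boolean circuits of size polynomial in $p$ and $P_p$, for some $p\le\mu(\log\mu)^{O(1)}$.

In particular, $P_p$ is not polynomially bounded unless $\mathrm{NP}\subset\mathrm{P/poly}$. For $\beta<2$, a bound $P_p\le\exp O(\epsilon_p^{-\beta})$ would give circuits of size $2^{o(\mu)}$, contradicting the non-uniform exponential time hypothesis (cf. [10]).

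*Proof.* See Appendix E. ∎

## 6 Conclusion and Contributions

We have replaced the qualitative UAT of [18] by a quantitative theorem with nearly optimal exponent.

1. **Depth.** About $T\min\{1/\delta,K/\epsilon^2\}$ Bellman blocks suffice in every dimension.
2. **Size.** A moving grid of nearly linear size in the state dimension gives uniform approximation, also for degenerate, fully nonlinear HJB equations.
3. **Optimality.** The remaining exponential dependence on the accuracy is necessary. This holds unconditionally for sampling methods and conditionally for general ReLU networks.

A logarithmic gap in the exponent remains. The results concern approximation and do not address training by gradient methods.

## References

[1] The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

[2] Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.

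[3] M. Broadie, P. Glasserman. Pricing American-style securities using simulation. *J. Econom. Dynam. Control* 21, 1997.

[4] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[5] G. Feng, H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. *NeurIPS*, 2024.

[6] W. Fleming, H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*. Springer, 2006.

[7] P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional parabolic Hamilton–Jacobi–Bellman equations. arXiv:2103.05744.

[8] P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. Amer. Math. Soc.* 284, 2023.

[9] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. *Partial Differ. Equ. Appl.* 1, 2020.

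[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[11] E. Jakobsen, A. Picarelli, C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* 24, 2019.

[12] A. Jentzen, K. Kleinberg, T. Kruse. Deep neural networks can provably solve Bellman equations for Markov decision processes without the curse of dimensionality. arXiv:2506.22851.

[13] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[14] N. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* 4, 1999.

[15] A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* 15, 1987.

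[16] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature* 518, 2015.

[17] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[18] Q. Qi. Universal approximation theorem for deep Q-learning via FBSDE system. arXiv:2505.06023.

[19] Q. Qi. Deep Q-learning on Hölder spaces. arXiv:2606.16846.

[20] C. Reisinger, Y. Zhang. Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems. arXiv:1903.06652.

## Appendix A. Proof of Lemma 3.1 (Cost of Holding Actions)

Inequality (3.2) follows from (3.1) by projecting an arbitrary control onto an $\eta$-net and using (2.3). We prove (3.1).

**Step 1: Reductions.** Since $|J|\le C$, we may assume $K\delta\le1$. Shift time so that $t=0$, and write $T$ for the remaining horizon. In this appendix $N=\lceil T/\delta\rceil$, and $\mathcal A_0$ is the given set of $K$ actions.

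Append $\int_0^ue^{-\lambda v}r\,dv$ to the state. The enlarged coefficients are bounded by $C$ and are $C$-Lipschitz. The payoff becomes the expectation of a $C$-Lipschitz function of $X_T$.

Let $\theta=\delta/p$ for an integer $p$. On each interval $[i\theta,(i+1)\theta)$ with $i\ge1$, replace $\alpha$ by the point of $\mathcal A_0$ nearest to its average over the preceding interval. Use a fixed action on the first interval. These controls converge to $\alpha$ in $L^2(du\otimes\mathbb P)$ as $p\to\infty$. By (2.3), it suffices to treat them with constants independent of $p$.

Call the path of Brownian increments over an interval of length $\theta$ a *piece*. We may now assume that the action in each step is a Borel function of the earlier pieces. Continue the control past the horizon with a fixed action.

We shall construct, on one probability space, a copy $X$ of the state under $\alpha$ and a state $\tilde X$ under a $\delta$-held control, such that

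$$\mathbb E\|X_T-\tilde X_T\|^2\le CK\delta.\tag{A.1}$$

This implies (3.1), because changing the first held action to $a$ costs at most $C\sqrt\delta$ by (2.3).

**Step 2: Two orderings of the same noise.** Give each action an infinite stack of pieces, all independent. We use the following fact.

> Draw pieces one at a time from the tops of the stacks, choosing each stack as a measurable function of the pieces already drawn. Conditionally on the first $i$ draws, the remaining stacks have the law of the original array. In particular, the drawn pieces are independent Brownian pieces.

This follows by induction on $i$, conditioning on the stack chosen. It extends to bounded stopping times by splitting according to their value.

Run $\alpha$, drawing in each step from the stack of the current action. The concatenated pieces form a Brownian motion $W$, with filtration $\mathcal F$. Let $X$ be the corresponding solution of (2.1).

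Divide each stack into *packets* of $p$ consecutive pieces. A packet is *opened* at the start of the step that uses its first piece. Number the packets $0,1,2,\dots$ in order of opening. Let $\tau_j$ be the opening time of packet $j$, and let $\beta_j$ be its action. Each $\tau_j$ is an $\mathcal F$-stopping time.

Before $\tau_j$, only packets $0,\dots,j-1$ have been used, and at most one of them per action is unfinished. Hence

$$0\le j\delta-\tau_j\le K\delta.\tag{A.2}$$

Let $\tilde W$ be the concatenation of the whole packets $0,1,2,\dots$, and let $\tilde{\mathcal F}$ be its augmented filtration. Given packets $0,\dots,j-1$, one can run $\alpha$ until it first requests a piece outside them. By induction, $\tau_j$, $\beta_j$ and the path of $W$ up to $\tau_j$ are measurable functions of these packets. So is $X_{\tau_j}$, almost surely, since $X$ is a strong solution.

Thus $\tilde W$ also arises from a drawing rule of the kind above, and is a Brownian motion. Moreover,

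$$(\tau_j,\beta_j,X_{\tau_j})\ \text{is measurable for both }\mathcal F_{\tau_j}\text{ and }\tilde{\mathcal F}_{j\delta}.\tag{A.3}$$

Playing $\beta_j$ on $[j\delta,(j+1)\delta)$ is therefore a $\delta$-held control for $\tilde W$. Let $\tilde X$ be its state, started at $s$.

The processes $X$ and $\tilde X$ are adapted to different filtrations. We compare each with

$$Y_j=s+\sum_{i<j}\Big(\delta h_i+\sigma_i\big(\tilde W_{(i+1)\delta}-\tilde W_{i\delta}\big)\Big),\qquad(h_i,\sigma_i)=(h,\sigma)(\tau_i,X_{\tau_i},\beta_i).$$

**Step 3: Comparison in the filtration $\mathcal F$.** Let $\iota(u)$ be the packet that $\alpha$ is using at time $u$. Then $\alpha_u=\beta_{\iota(u)}$ and $\tau_{\iota(u)}\le u$. In particular, $h_{\iota(u)}$ and $\sigma_{\iota(u)}$ are $\mathcal F$-adapted step processes. Splitting the packets into pieces gives

$$Y_j=s+\int_0^{\tau_j}h_{\iota(u)}\,du+\int_0^{\tau_j}\sigma_{\iota(u)}\,dW_u+U_j,$$

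where $U_j$ is the contribution of the pieces of packets $0,\dots,j-1$ that are unused at time $\tau_j$.

The positions and coefficients of these pieces are $\mathcal F_{\tau_j}$-measurable. Conditionally on $\mathcal F_{\tau_j}$, they are independent Brownian pieces, of total duration at most $K\delta$ by (A.2). Therefore

$$\mathbb E\|U_j\|^2\le C\big((K\delta)^2+K\delta\big)\le CK\delta.$$

For $j\le N$, the Itô isometry in $\mathcal F$ now gives

$$\mathbb E\|X_{\tau_j}-Y_j\|^2\le CK\delta+C\,\mathbb E\int_0^{\tau_N}\Big(|u-\tau_{\iota(u)}|^2+\|X_u-X_{\tau_{\iota(u)}}\|^2\Big)du.$$

For $i<N$, let $\bar\tau_i$ be the minimum of $\tau_N$ and the time at which packet $i$ is finished. This is a stopping time, bounded by $N\delta\le T+1$. Packet $i$ is in use for total time at most $\delta$, and before $\tau_N$ it is used only within $[\tau_i,\bar\tau_i]$. By (2.2), the last expectation is at most

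$$\delta\sum_{i<N}\mathbb E\sup_{\tau_i\le u\le\bar\tau_i}\Big(|u-\tau_i|^2+\|X_u-X_{\tau_i}\|^2\Big)\le C\delta\,\mathbb E\sum_{i<N}(\bar\tau_i-\tau_i).$$

The intervals $[\tau_i,\bar\tau_i)$ that belong to one action are disjoint. Hence $\sum_{i<N}(\bar\tau_i-\tau_i)\le K(T+1)$ on every path. We conclude that

$$\max_{j\le N}\mathbb E\|X_{\tau_j}-Y_j\|^2\le CK\delta.\tag{A.4}$$

**Step 4: Comparison in the filtration $\tilde{\mathcal F}$.** By (A.3), the noise term in $Y_j$ is also an Itô integral against $\tilde W$. Put $e_j=\mathbb E\|\tilde X_{j\delta}-Y_j\|^2$. For $u\in[i\delta,(i+1)\delta)$, we have $|u-\tau_i|\le(K+1)\delta$ and

$$\tilde X_u-X_{\tau_i}=(\tilde X_u-\tilde X_{i\delta})+(\tilde X_{i\delta}-Y_i)+(Y_i-X_{\tau_i}).$$

By (2.2) and (A.4), the coefficients of $\tilde X$ at time $u$ differ from $(h_i,\sigma_i)$ by at most $C(e_i+K\delta)$ in mean square. The Itô isometry in $\tilde{\mathcal F}$ yields

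$$e_j\le C\delta\sum_{i<j}(e_i+K\delta).$$

The discrete Gronwall inequality gives $e_N\le CK\delta$.

Finally, write

$$X_T-\tilde X_T=(X_T-X_{\tau_N})+(X_{\tau_N}-Y_N)+(Y_N-\tilde X_{N\delta})+(\tilde X_{N\delta}-\tilde X_T).$$

The two middle terms have been estimated. The outer terms are controlled by (2.2), since $|T-\tau_N|\le(K+1)\delta$ and $|T-N\delta|\le\delta$. This proves (A.1). ∎

## Appendix B. Proof of Lemma 4.3 (A Single Tree)

Write $H=K/\eta\ge2$, so that constants can be absorbed into powers of $H$. Note that $N\rho\le C$ and $N\le N\nu\le CH^2$.

Fix $x=(t,s,a)$. Define $\bar q_N(y,a')=\hat G(t,y)$ and, for $j<N$,

$$\bar q_j(y,a')=\mathbb E_{\zeta\sim\pi_\eta}\Big[\Psi_j(y,a',\zeta)+\max_{a''\in\mathcal A_0}\bar q_{j+1}\big(\Phi_j(y,a',\zeta),a''\big)\Big].\tag{B.1}$$

The expression in brackets and all table entries are bounded by $B=2\Lambda(1+N\rho)\le C$. In particular, $|Z|\le C$.

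**Step 1: Error of the Euler model.** We show that

$$|\bar q_0(s,a)-Q^\circ(x)|\le C\eta.\tag{B.2}$$

Let $u_i=t+i\kappa$, and let $\zeta_i$ be the coordinatewise clipping of $\kappa^{-1/2}(W_{u_{i+1}}-W_{u_i})$ to $[-1/\eta,1/\eta]$. Take a control $\alpha$ admissible for $Q^\circ$, continued arbitrarily on periods that start after $T$. Run the Euler recursion from $s$ through all $N$ periods, with these actions and this noise. Denote its states by $y_i$ and its expected total reward by $\bar J(\alpha)$.

The noise of each period has law $\pi_\eta$ and is independent of the past. Backward induction gives $\bar J(\alpha)\le\bar q_0(s,a)$, with equality for the control that selects maximisers in (B.1). It therefore suffices to prove $|\bar J(\alpha)-J(t,s;\alpha)|\le C\eta$ for every such $\alpha$.

The coordinates of $\zeta_i$ are independent and centred, with variance at most one. Thus $\mathbb E\|y_i-s\|^2\le C$, and

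$$\mathbb P(\|y_i\|>D+1/\eta)\le C\eta^2.$$

Let $I=\lfloor(T-t)/\kappa\rfloor$ and $e_i=\mathbb E\|X_{u_i}-y_i\|^2$. For $i<I$ we have $\chi(u_i)=1$. Assumption 4.1, (2.2) and $\kappa\le\eta^2$ then give

$$\mathbb E\|f(u,X_u,\alpha_u)-\bar f(u_i,y_i,\alpha_{u_i})\|^2\le C(e_i+\eta^2)\tag{B.3}$$

for $u\in[u_i,u_{i+1})$ and $f\in\{h,\sigma,r\}$.

The clipping errors of the Gaussian coordinates are independent and centred. Each has variance at most $\mathbb E[\xi^2\mathbf 1_{|\xi|>1/\eta}]\le3\eta^2$, where $\xi$ is standard Gaussian. Their contribution to $y_i$ is a martingale with second moment at most $C\eta^2$. Hence

$$e_i\le C\eta^2+C\kappa\sum_{l<i}e_l\qquad(i\le I),$$

and so $e_i\le C\eta^2$.

At most one further step starts before $T$. It moves each process by at most $C\sqrt\kappa$ in $L^2$, and earns at most $C\kappa$ in absolute value. Later steps do nothing. The running rewards now differ by at most $C\eta$ in expectation, by (B.3). The same holds for the terminal rewards, by the Lipschitz bound on $G$ and Assumption 4.1. This proves (B.2).

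**Step 2: Sampling error.** For a node $w$ at level $j<N$, the pair $(y_w,a_w)$ depends only on noise weights of earlier levels. Condition on those weights, and evaluate the bracket in (B.1) at $(y_w,a_w)$. By Hoeffding's inequality, its average over $\zeta^{j,1},\dots,\zeta^{j,b}$ differs from $\bar q_j(y_w,a_w)$ by more than $\eta/N$ with probability at most

$$2\exp\big(-b\eta^2/(2B^2N^2)\big).$$

There are at most $(bK)^N$ such nodes. The probability that any of them has this deviation is at most $\eta$, provided that

$$b\ge2B^2N^2\eta^{-2}\big(N\log(bK)+\log(2/\eta)\big).$$

For $b=\lceil H^{C'}\rceil$, the right side is at most $C(C'+1)H^9$. The condition therefore holds for a large constant $C'$.

If no node deviates, induction from the leaves gives

$$|q^{(L)}_w-\bar q_j(y_w,a_w)|\le(N-j)\eta/N$$

at level $j$, because maxima and averages are nonexpansive. Thus $\mathbb E|Z(x)-\bar q_0(s,a)|\le\eta+2B\eta$. Together with (B.2) and Lemma 3.2, this proves (a).

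**Step 3: Lipschitz bound.** Each $\bar f$ is Lipschitz with constant $\Lambda'=\hat\Lambda+2\Lambda\sqrt{nd}/\kappa$, and $\sqrt\kappa\|\zeta_i\|\le\sqrt d$. One Euler step, regarded as a map of $(t,y,a')$, therefore has Lipschitz constant at most $C\Lambda'\sqrt d$.

Every grid point is obtained in at most $N\nu\le CH^2$ steps. The root value is built from the rewards by sums along paths, maxima and averages. It is therefore Lipschitz with constant

$$L_0=(C\Lambda'\sqrt d)^{N\nu+1}.$$

Since $1/\kappa\le2H^2$, this proves (b). ∎

## Appendix C. Proof of Theorem 4.4 and Corollary 4.5 (Dimension-Robust UAT)

**Step 1: Uniform error.** Keep $H=K/\eta$. The output $\hat Q$ is the average of $R$ independent copies of $Z$. By Lemma 4.3(b), both $\hat Q$ and $\mathbb EZ$ are $L_0$-Lipschitz.

The set $\mathcal X$ contains an $(\eta/L_0)$-net with at most

$$\big(1+2(T+2D)L_0/\eta\big)^{1+n+m}\le\exp(\Gamma H^C)$$

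points. At each of them, Hoeffding's inequality gives

$$\mathbb P(|\hat Q-\mathbb EZ|>\eta)\le2\exp\big(-R\eta^2/(2B^2)\big).$$

Take $R=\lceil\Gamma H^{C'}\rceil$ with $C'$ a large constant. With probability at least $9/10$, we have $|\hat Q-\mathbb EZ|\le\eta$ on the net, and hence $|\hat Q-\mathbb EZ|\le3\eta$ on $\mathcal X$. Lemma 4.3(a) then gives $\sup_{\mathcal X}|\hat Q-Q_\delta|\le C\eta$.

**Step 2: Size.** The grid has $M\le2R(bK)^N\le\Gamma H^{CN}$ nodes. The number of scalar noise weights is $RbN\nu d\le d\,\Gamma H^C$. This proves Theorem 4.4.

**Step 3: ReLU realisation.** Precompose the given networks with coordinatewise clipping of $s$ to $[-D-1/\eta,D+1/\eta]$. The resulting $\hat h,\hat\sigma,\hat r,\hat g$ are bounded by $\Lambda+\eta$.

The function $\phi(t,z)=e^{-\lambda(T-t)}z$ is $C$-Lipschitz on $[0,T]\times[-2\Lambda,2\Lambda]$. For a grid $(v_i)$ of $O(\eta^{-2})$ points, it is approximated within $\eta$ by the $C$-Lipschitz ReLU network

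$$\hat\phi(v)=\max_i\big(\phi(v_i)-C\|v-v_i\|_1\big).$$

Set $\hat G(t,s)=\hat\phi(t,\hat g(s))$. Assumption 4.1 then holds with Lipschitz constant $C\hat\Lambda$.

Once the noise weights are fixed, every other operation in Section 2.3 is affine, a maximum or a minimum. ReLU units realise these exactly. An Euler step has size at most $C(P+nd+m)$, a leaf at most $C(P+n+\eta^{-2})$, and a block at most $CM$. There are at most $M\nu$ Euler steps, at most $M$ leaves and $N+1$ blocks. Summing proves Corollary 4.5. ∎

## Appendix D. Proof of Theorem 5.1 (Lower Bound on the Grid Size)

We construct a Lipschitz system in which the controller can write a long binary word into the state. A three-dimensional Brownian motion selects the position to be written.

**Step 1: The system.** Let $0<\ell\le1$, and let $q,k\ge1$ be integers. Suppose $a_{i,\pm}$, $1\le i\le k$, are $2k$ actions at mutual distance at least $\ell$. Put $p=kq^3$.

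Tile $\mathbb R^3$ by half-open cubes of side $\ell$. Divide them into $q^3$ classes according to their position modulo $q\ell$. On a cube of class $j$, let $\psi_j(y)$ be the sup-norm distance from $y$ to the boundary of that cube. Elsewhere let $\psi_j=0$.

The state is $(y,x)\in\mathbb R^3\times\mathbb R^{2p}$. With $W=(W',W'')$ taking values in $\mathbb R^3\times\mathbb R$, the dynamics under action $a$ are

$$dy=dW',\qquad dx_{j,i,\pm}=\min\big\{\psi_j(y),\,(\ell/2-\|a-a_{i,\pm}\|)^+\big\}\,dW''.$$

Each coefficient of $dW''$ is $1$-Lipschitz and bounded by $1/2$, and at most one is nonzero at any point. Thus $\sigma$ is bounded by $2$ and is $\sqrt2$-Lipschitz.

Given $\gamma\in(0,1)$, put $\theta=\gamma\ell/(18\sqrt p)$. Define the readout $\xi(x)\in[-1,1]^p$ by

$$\xi_{j,i}(x)=\min\{|x_{j,i,+}|/\theta,1\}-\min\{|x_{j,i,-}|/\theta,1\}.$$

By the Cauchy–Schwarz inequality,

$$\frac1p\|\xi(x)-\xi(x')\|_1\le\frac{26}{\gamma\ell}\|x-x'\|.\tag{D.1}$$

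**Step 2: Writing a word.**

**Lemma D.1.** There is an absolute constant $c_1\in(0,1)$ such that, if $q^3\ell^2\le c_1\gamma$, some $y_*\in[0,q\ell]^3$ has the following property. For every $z\in\{\pm1\}^p$, there is a control using only the actions $a_{i,\pm}$ whose state, started at $(y_*,0)$ at time $0$, satisfies

$$\mathbb E\|\xi(x(1))-z\|_1\le\gamma p.$$

*Proof.* First take $y(0)$ uniform on $[0,q\ell]^3$, so that $y$ is stationary on the torus of side $q\ell$. Put $v_j=\int_0^1\psi_j(y(u))^2\,du$. Then

$$\mathbb Ev_j=\frac{\ell^2}{q^3}\int_0^{1/2}2v(1-2v)^3\,dv=\frac{\ell^2}{40q^3}.$$

The Fourier coefficients $f_\omega$, $\omega\in\mathbb Z^3$, of $\psi_j^2$ on this torus satisfy $|f_\omega|\le\ell^2/q^3$ and $\sum_\omega|f_\omega|^2\le\ell^4/q^3$. Mode $\omega$ decays at rate $2\pi^2\|\omega\|^2/(q\ell)^2$. Integrating the covariance gives

$$\operatorname{Var}v_j\le(q\ell)^2\sum_{\omega\ne0}\frac{|f_\omega|^2}{\|\omega\|^2}.$$

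For $\|\omega\|\le q$, use the first bound on $f_\omega$ and $\sum_{0<\|\omega\|\le q}\|\omega\|^{-2}=O(q)$. For $\|\omega\|>q$, use the second. This gives $\operatorname{Var}v_j=O(\ell^6/q^3)$. By Chebyshev's inequality,

$$\mathbb P\big(v_j\le\ell^2/(80q^3)\big)=O(q^3\ell^2),$$

which is at most $\gamma/3$ if $c_1$ is small. Fix a starting point $y_*$ for which the average of these probabilities over $j$ is at most $\gamma/3$.

Let $i(u)$ cycle through $1,\dots,k$ on intervals of equal length. When $y(u)$ lies in a cube of class $j$, play $a_{i(u),z_{j,i(u)}}$. Each coordinate $x_{j,i,-z_{j,i}}$ then stays at zero. Conditionally on $W'$, the coordinate $x_{j,i,z_{j,i}}(1)$ is a centred Gaussian with variance

$$v_{j,i}=\int_0^1\psi_j(y(u))^2\,\mathbf 1_{i(u)=i}\,du.$$

By continuity of the paths, $v_{j,i}\to v_j/k$ as the cycle length tends to zero. For a short enough cycle, Fatou's lemma shows that the average of $\mathbb P(v_{j,i}\le\ell^2/(80p))$ over $(j,i)$ is at most $\gamma/2$.

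A centred Gaussian with variance above $\ell^2/(80p)$ has modulus below $\theta$ with probability at most $\theta\sqrt{80p}/\ell\le\gamma/2$. Finally,

$$|\xi_{j,i}(x(1))-z_{j,i}|\le\mathbf 1\{|x_{j,i,z_{j,i}}(1)|<\theta\}.$$

Summing over $(j,i)$ proves the lemma. ∎

**Step 3: A hidden reward.** Take $\gamma=1/4$ and define

$$g_z(y,x)=\frac{\gamma\ell}{26}\Big(\frac{\langle\xi(x),z\rangle}p-\frac12\Big)^+.$$

This function is bounded by $1$, and it is $1$-Lipschitz by (D.1). The control of Lemma D.1 earns at least $c_2\ell$, where $c_2=e^{-\lambda}/416$.

Let $x_*=(0,(y_*,0),a_{1,+})$. By Lemma 3.1, or directly if $\delta=0$, there is a constant $c_3>0$ such that

$$Q_\delta(x_*)\ge c_2\ell/2\quad\text{for }g=g_z,\quad\text{whenever }k\delta\le c_3\ell^2.$$

Put $C_1=5/c_2$ and choose

$$\ell=\max\big\{C_1\epsilon,\sqrt{\delta/c_3}\big\},\qquad q=\Big\lfloor\Big(\frac{c_1}{4\ell^2}\Big)^{1/3}\Big\rfloor,\qquad k=\min\Big\{\Big\lfloor\frac{K(\ell)}2\Big\rfloor,\Big\lfloor\frac{c_3\ell^2}\delta\Big\rfloor\Big\}.$$

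For small $\epsilon$ and $\delta$, we have $\ell<1/2$, $K(\ell)\ge2$ and $q,k\ge1$. The required $2k$ actions exist because a maximal $\ell$-separated set is an $\ell$-net.

Up to constant factors, $p=kq^3$ equals $\min\{K(\ell)/\ell^2,1/\delta\}$. This in turn is comparable to $N_*$. That is immediate if $\ell=C_1\epsilon$, and otherwise both quantities are comparable to $1/\delta$. In particular, $n=3+2p\le C_2N_*$.

With these choices, $Q_\delta(x_*)>2\epsilon$ for every $g_z$, whereas $Q_\delta(x_*)=0$ for $g=0$.

**Step 4: Counting evaluations.** Let $z$ be uniform on $\{\pm1\}^p$. At any fixed point, Hoeffding's inequality gives $\mathbb P(g_z\ne0)\le e^{-p/8}$.

Run the algorithm on $g=0$, independently of $z$. With probability at least $2/3$, its output is at most $\epsilon$. With probability at least $1-Me^{-p/8}$, the function $g_z$ vanishes at all its queries, and then the run on $g_z$ is identical. If both events occur, the algorithm fails on $g_z$.

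Its average success probability on $g_z$ is therefore at most $1/3+Me^{-p/8}$. This must be at least $2/3$, so $M\ge e^{p/8}/3$. ∎

## Appendix E. Proof of Theorem 5.2 (Lower Bound for ReLU Networks)

**Step 1: A gap problem.** We use Dinur's quasilinear PCP theorem [4], combined with the bounded-occurrence reduction of [17], in the following form.

> There are constants $B\ge1$ and $\gamma_0\in(0,1)$, and a polynomial-time map from 3-CNF formulas with $\mu$ clauses to 3-CNF formulas with at most $\mu(\log\mu)^{O(1)}$ clauses, in which each variable occurs at most $B$ times. Satisfiable formulas have satisfiable images. For the image of an unsatisfiable formula, every assignment violates at least a fraction $\gamma_0$ of the clauses.

Repeat each clause three times, take disjoint copies of the formula, and pad with unit clauses on fresh variables. After adjusting $B$ and $\gamma_0$, we may assume that the image has exactly $p$ clauses and at most $p$ variables. Here $p=q^3\le\mu(\log\mu)^{O(1)}$ depends only on $\mu$. Encode the image by its clause–literal incidence matrix $w\in\{0,1\}^{p\times2p}$.

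**Step 2: One reward for all formulas.** For $\xi\in[-1,1]^p$, assign the value $\xi_i^+$ to the $i$th variable and $(-\xi_i)^+$ to its negation. Write $\xi_{[l]}$ for the value of literal $l$. For arbitrary $w\in\mathbb R^{p\times2p}$, define

$$F(\xi,w)=\bigg(\frac1p\sum_{j=1}^p\max_l\big(\xi_{[l]}-2|1-w_{jl}|\big)^+-\sum_l\Big(\sum_j|w_{jl}|-B\Big)^+\bigg)^+\in[0,1].$$

If some column of $w$ has absolute sum at least $B+1$, then $F(\cdot,w)=0$. Otherwise each column has at most $2(B+1)$ entries above $1/2$, and only these entries give terms that depend on $\xi$. In either case,

$$|F(\xi,w)-F(\xi',w)|\le\frac{2(B+1)}p\|\xi-\xi'\|_1.\tag{E.1}$$

In $w$, the function $F$ is $3$-Lipschitz for the $\ell^1$ norm, and hence $5p$-Lipschitz for the Frobenius norm.

Use the system of Appendix D with

$$k=1,\qquad\gamma=\frac{\gamma_0}{4(B+1)},\qquad\ell=\sqrt{c_1\gamma/p}.$$

Append motionless coordinates $\omega\in\mathbb R^{p\times2p}$ to the state, and set

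$$g(y,x,\omega)=\frac{\gamma\ell}{52(B+1)}\,F\Big(\xi(x),\frac\omega{5p}\Big).$$

By (D.1) and (E.1), $g$ is $1$-Lipschitz in $x$. It is also $1$-Lipschitz in $\omega$, so Assumption 2.1 holds with $\Lambda=2$. The dimension is $n=3+2p+2p^2$. Let $\mathcal S$ be the ball of radius $D=12p^2$, which contains $(y_*,0,5pw)$ for every incidence matrix $w$.

The formula for $g$ is a ReLU network of polynomial size. Each $\psi_j$ is the minimum of three periodic, piecewise linear functions of one variable. On $[-D-1/\eta,D+1/\eta]$, their number of pieces is polynomial in $p$ and $1/\eta$. Hence $\sigma$ is represented exactly on the required cube by a network of polynomial size. This proves (a).

**Step 3: The value decides satisfiability.** Let $w$ encode a formula from Step 1, and start at $(y_*,0,5pw)$ at time $0$.

If $z$ is a satisfying assignment, then $F(z,w)=1$. By Lemma D.1 and (E.1), some control achieves $\mathbb EF\ge1-\gamma_0/2$.

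If the formula is unsatisfiable, then $F(\xi,w)$ is at most the fraction of clauses satisfied by the signs of $\xi$, with zeros assigned arbitrarily. Thus $F\le1-\gamma_0$ under every control.

The values of $Q_0$ in the two cases are therefore separated by a gap of at least $4\epsilon_p$, where $\epsilon_p=cp^{-1/2}$ for a constant $c>0$.

**Step 4: From a network to a circuit.** Consider a network as in (b). On $\mathcal X$, the values of all its units are bounded by $2^{\operatorname{poly}(p,P_p)}$. So is the sensitivity of its output to small changes in the inputs, weights and intermediate values.

Fixed-point arithmetic with $\operatorname{poly}(p,P_p)$ bits therefore evaluates the network within $\epsilon_p/2$. Hard-wire the rounded weights, the rounded point $y_*$, and a rational threshold within $\epsilon_p/4$ of the midpoint of the gap. The computed value is within $3\epsilon_p/2$ of $Q_0$, so comparison with the threshold distinguishes the two cases. Composing with the map of Step 1 gives a Boolean circuit for 3-SAT of size $\operatorname{poly}(p,P_p)$. This proves (b). ∎
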